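\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,hyperref}

\newcommand{\eqdef}{:=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\Diag}{Diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the ESO Inequality for Bucket Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bucket sampling builds a minibatch by drawing one example from each part of a partition of the training data. Csiba and Richt\'arik used it to bring importance sampling to minibatch methods, and their analysis rests on an expected separable overapproximation (ESO) inequality for this sampling. The known proof of the inequality combines three matrix lemmas with a general theorem on normalized eigenvalues. In this paper we prove it, with the same constants, in a few lines and without matrices. The idea is to measure all the draws from one common center. We then show that the same argument covers other samplings of fixed size, including some that have no buckets.
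\end{abstract}

\section{Introduction}

A stochastic method for empirical risk minimization (ERM) updates its predictor using a random set of examples. How large a step it may take depends on the second moment of that update. For many methods the required bound has the form of an {\em expected separable overapproximation} (ESO) \cite{PCDM,ESO}, whose parameters determine both the stepsize and the iteration complexity.

Csiba and Richt\'arik \cite{CR} introduced {\em bucket samplings}, which let the examples in a minibatch have unequal probabilities. Their main theorem \cite[Theorem~3]{CR} gives ESO parameters for these samplings in closed form, and their sampling probabilities and complexity bounds are derived from it. The theorem also appears as \cite[Theorem~4.3]{Thesis}. We know of no proof other than the original one.

\subsection{Strategies for bounding the second moment}

Three strategies from earlier work are relevant here: i) eigenvalues of probability matrices, ii) variance bounds and iii) comparison with sampling with replacement.

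The first strategy, {\em eigenvalues of probability matrices}, starts from the probability that each pair of examples is drawn together, and bounds the resulting matrix by a diagonal one. Fercoq et al.\ \cite[Theorem~4.1]{Hydra2} treated distributed sampling in this way. Their result includes the case of equal buckets and uniform probabilities. Qu and Richt\'arik \cite{ESO} developed the method for arbitrary samplings, and the proof in \cite{CR} follows it.

The second strategy, {\em variance bounds}, separates the mean of the update from its fluctuations. Horv\'ath and Richt\'arik \cite[Lemma~1]{HR} base their analysis on a diagonal bound for the covariance of the sampling. Qian, Qu and Richt\'arik \cite{LSVRG} prove variance bounds for group samplings, a class that contains bucket samplings.

The third strategy, {\em comparison with sampling with replacement}, comes from survey statistics. It is classical that stratifying with proportional allocation does not increase the variance of such a sample; see \cite[Chapter~5]{Cochran} for stratification and \cite{Gabler} for the comparison in more general designs. Zhao and Zhang \cite{ZZ} used stratification to reduce the variance of minibatch gradients.

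\section{Contributions}

We give a {\em short, self-contained proof} of the theorem of Csiba and Richt\'arik, for every partition, probability vector and data matrix. It uses three facts: variances of independent variables add, $\Var[Y]\leq \E[(Y-c)^2]$ for every constant $c$, and the Cauchy--Schwarz inequality. The whole proof is Section~\ref{subsec:proof}. It needs no lemmas, probability matrices, Hadamard products or eigenvalues.

The variance estimate at its center is the classical one for stratified sampling, and we prove it in one line. Our contribution is to observe that this estimate, applied to each feature and only to the buckets in which that feature occurs, gives the theorem with its exact constants. Since the argument never computes the probabilities of pairs, it also applies {\em beyond bucket samplings} (Theorem~\ref{thm:general}).

\section{The Problem}

The columns $\bX_{:1},\dots,\bX_{:n}$ of a matrix $\bX\in\R^{d\times n}$ are the examples, and its rows are the features. Write $[n]\eqdef\{1,\dots,n\}$, and let
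\[ J_j\eqdef\{i\in[n] \;:\; \bX_{ji}\neq 0\} \]
be the support of row $j$. A zero row contributes nothing to any quantity below, so we assume that each $J_j$ is nonempty.

A {\em sampling} $\hat S$ is a random subset of $[n]$, and we write $p_i\eqdef\Prob(i\in\hat S)$. The problem is to find small and easily computed numbers $v_1,\dots,v_n$ satisfying the ESO inequality
\begin{equation}\label{eq:ESO}
\E\left[\Big\|\sum_{i\in\hat S}h_i\bX_{:i}\Big\|^2\right]\leq\sum_{i=1}^n p_iv_ih_i^2\qquad\text{for all } h\in\R^n,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

For motivation, consider ERM with convex $1/\gamma$-smooth losses and regularizer $\frac{\lambda}{2}\|w\|^2$. If \eqref{eq:ESO} holds and all $p_i$ are positive, the dfSDCA method \cite{dfSDCA} reaches a given accuracy in
\[ \max_i\left(\frac{1}{p_i}+\frac{v_i}{p_in\lambda\gamma}\right) \]
iterations, up to a logarithmic factor. A formula for $v$ in terms of $p$ therefore allows one to tune the probabilities. Our proofs do not use this result.

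\section{Bucket Sampling}

\subsection{Definition}

Split $[n]$ into disjoint nonempty sets $B_1,\dots,B_\tau$, called buckets, and let $p\in\R^n$ be a nonnegative vector whose entries sum to one on each bucket.

\begin{definition}[Bucket sampling \cite{CR}]
For each $l\in[\tau]$, independently, draw an index $i_l\in B_l$ with $\Prob(i_l=i)=p_i$ for $i\in B_l$. The bucket sampling is $\hat S\eqdef\{i_1,\dots,i_\tau\}$.
\end{definition}

The definition in \cite{CR} leaves independence implicit. It is used in Lemma~4 of that paper, where examples $i$ and $k$ from different buckets are drawn together with probability $p_ip_k$. This pairwise independence is also all that we use.

\subsection{ESO parameters}

We can now state the result.

\begin{theorem}[Csiba and Richt\'arik \cite{CR}]\label{thm:main}
Every bucket sampling satisfies \eqref{eq:ESO} with
\begin{equation}\label{eq:v}
v_i=\sum_{j=1}^d\left(1+\Big(1-\frac{1}{\omega'_j}\Big)\delta_j\right)\bX_{ji}^2,
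\end{equation}
where $\delta_j\eqdef\sum_{i\in J_j}p_i$ and $\omega'_j$ is the number of buckets that meet $J_j$.
\end{theorem}

The constant can be attained. Suppose that $\bX$ is a single row of zeros and ones, that $h=(1,\dots,1)$, and that $\delta_1$ is shared equally among the buckets meeting $J_1$. Then the random sum in \eqref{eq:ESO} is binomial with $\omega'_1$ trials and mean $\delta_1$, and both sides equal $\delta_1+(1-1/\omega'_1)\delta_1^2$.

Independence cannot simply be dropped. Take buckets $\{1,2\}$ and $\{3,4\}$, let $\hat S$ be $\{1,3\}$ or $\{2,4\}$ with equal probability, and let $\bX$ have rows $(1,0,1,0)$ and $(0,1,0,1)$. For $h=(1,1,1,1)$ and $v$ given by \eqref{eq:v}, the left side of \eqref{eq:ESO} is $4$ and the right side is $3$.

\subsection{Beyond buckets}

Our proof depends on only two properties of the sampling, which the next theorem isolates. It is not needed for Theorem~\ref{thm:main}.

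\begin{theorem}\label{thm:general}
Let $\hat S$ be a sampling such that
\begin{equation}\label{eq:var}
\Var\Big[\sum_{i\in\hat S}b_i\Big]\leq\sum_{i=1}^np_ib_i^2\qquad\text{for all } b\in\R^n.
\end{equation}
Suppose that for each $j$ there are a set $U_j$ with $J_j\subseteq U_j\subseteq[n]$ and an integer $\omega'_j\geq1$ such that $|\hat S\cap U_j|=\omega'_j$ with probability one. Then \eqref{eq:ESO} holds with $v$ given by \eqref{eq:v}, where again $\delta_j=\sum_{i\in J_j}p_i$.
\end{theorem}

Condition \eqref{eq:var} is the hypothesis of \cite[Lemma~1]{HR} with all parameters equal to one. For a bucket sampling, $U_j$ is the union of the buckets that meet $J_j$.

For an example without buckets, let $\bK\in\R^{n\times n}$ be an orthogonal projection of rank $\tau\geq1$. There is a sampling, called determinantal, in which the probability that $A\subseteq\hat S$ is the principal minor of $\bK$ indexed by $A$, and it always has exactly $\tau$ elements \cite{Lyons}. The minors of orders one and two, together with $\bK^2=\bK$, give
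\[ \sum_{i=1}^np_ib_i^2-\Var\Big[\sum_{i\in\hat S}b_i\Big]=\sum_{i,k=1}^n\bK_{ik}^2b_ib_k=\|\bK\Diag(b)\bK\|_F^2\geq0. \]
Hence Theorem~\ref{thm:general} applies with $U_j=[n]$ and $\omega'_j=\tau$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Fix $h\in\R^n$ and a feature $j$, and write $\omega\eqdef\omega'_j$. Put $a_i\eqdef h_i\bX_{ji}$, which vanishes outside $J_j$, and let
\[ Z\eqdef\sum_{i\in\hat S}a_i,\qquad m\eqdef\E[Z]=\sum_{i\in J_j}p_ia_i,\qquad Q\eqdef\sum_{i\in J_j}p_ia_i^2. \]
Number the buckets so that those meeting $J_j$ come first. Then $Z=a_{i_1}+\dots+a_{i_\omega}$ is a sum of independent terms, whose means add up to $m$ and whose second moments add up to $Q$. The variance of each term is at most its mean squared distance from the common center $m/\omega$, so
\begin{equation}\label{eq:center}
\Var[Z]=\sum_{l=1}^{\omega}\Var[a_{i_l}]\leq\sum_{l=1}^{\omega}\E\left[\Big(a_{i_l}-\frac{m}{\omega}\Big)^2\right]=Q-\frac{m^2}{\omega}.
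\end{equation}
The Cauchy--Schwarz inequality gives $m^2\leq\delta_jQ$, and therefore
\begin{equation}\label{eq:finish}
\E[Z^2]=\Var[Z]+m^2\leq Q+\Big(1-\frac1\omega\Big)m^2\leq\left(1+\Big(1-\frac1\omega\Big)\delta_j\right)Q.
\end{equation}
Here $Z$ is the $j$-th coordinate of $\sum_{i\in\hat S}h_i\bX_{:i}$ and $Q=\sum_{i=1}^np_ih_i^2\bX_{ji}^2$. Summing \eqref{eq:finish} over $j$ gives \eqref{eq:ESO} with the parameters \eqref{eq:v}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Define $\omega$, $a$, $Z$, $m$ and $Q$ as above. Let $b_i\eqdef a_i-m/\omega$ for $i\in U_j$ and $b_i\eqdef0$ otherwise. Since $J_j\subseteq U_j$ and $|\hat S\cap U_j|=\omega$, we have $\sum_{i\in\hat S}b_i=Z-m$ and $\sum_{i\in U_j}p_i=\omega$. Thus \eqref{eq:var} gives
\[ \Var[Z]\leq\sum_{i\in U_j}p_i\Big(a_i-\frac m\omega\Big)^2=Q-\frac{m^2}{\omega}. \]
This is the bound in \eqref{eq:center}. Inequality \eqref{eq:finish} follows as before, and we sum it over $j$. \qed

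\subsection{Comparison with the original proof}

The proof in \cite[Section~8]{CR} first invokes \cite[Theorem~5.2]{ESO} to reduce \eqref{eq:ESO} to one normalized eigenvalue per feature. It computes the probability matrix of the sampling (Lemma~4), bounds a block diagonal matrix from below (Lemma~5), and bounds a rank one matrix from above (Lemma~6). These bounds are then combined through Hadamard products in the semidefinite order.

We keep two ideas from that proof: features are treated one at a time, and the inequality $m^2\leq\delta_jQ$ is the scalar content of Lemma~6. The eigenvalue theorem is no longer needed. The single line \eqref{eq:center} replaces Lemmas~4 and~5 and the step that combines them. It loses the same amount as they do, namely $\sum_{l=1}^\omega(\E[a_{i_l}]-m/\omega)^2$, which is why the constants agree.

The new argument also shows where the factor $1-1/\omega'_j$ comes from. Centering at zero in \eqref{eq:center} would give the weaker constant $1+\delta_j$. We may center at $m/\omega$ because the number of terms is fixed, so that shifting all of them leaves the variance of their sum unchanged. The original proof obtains the factor from the block structure of the probability matrix, and Theorem~\ref{thm:general} shows that this structure is not required.

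\begin{thebibliography}{99}

\bibitem{Cochran}
W.~G. Cochran.
\newblock {\em Sampling Techniques}.
\newblock Wiley, third edition, 1977.

\bibitem{Thesis}
D.~Csiba.
\newblock {\em Data Sampling Strategies in Stochastic Algorithms for Empirical Risk Minimization}.
\newblock PhD thesis, University of Edinburgh. arXiv:1804.00437, 2018.

\bibitem{dfSDCA}
D.~Csiba and P.~Richt\'arik.
\newblock Primal method for ERM with flexible mini-batching schemes and non-convex losses.
\newblock arXiv:1506.02227, 2015.

\bibitem{CR}
D.~Csiba and P.~Richt\'arik.
\newblock Importance sampling for minibatches.
\newblock {\em Journal of Machine Learning Research}, 19(27):1--21, 2018. Statement and section numbers refer to arXiv:1602.02283, 2016.

\bibitem{Hydra2}
O.~Fercoq, Z.~Qu, P.~Richt\'arik and M.~Tak\'a\v{c}.
\newblock Fast distributed coordinate descent for non-strongly convex losses.
\newblock arXiv:1405.5300, 2014.

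\bibitem{Gabler}
S.~Gabler.
\newblock On unequal probability sampling: sufficient conditions for the superiority of sampling without replacement.
\newblock {\em Biometrika}, 71(1):171--175, 1984.

\bibitem{HR}
S.~Horv\'ath and P.~Richt\'arik.
\newblock Nonconvex variance reduced optimization with arbitrary sampling.
\newblock In {\em International Conference on Machine Learning}, 2019. arXiv:1809.04146.

\bibitem{Lyons}
R.~Lyons.
\newblock Determinantal probability measures.
\newblock {\em Publications Math\'ematiques de l'IH\'ES}, 98:167--212, 2003.

\bibitem{LSVRG}
X.~Qian, Z.~Qu and P.~Richt\'arik.
\newblock L-SVRG and L-Katyusha with arbitrary sampling.
\newblock arXiv:1906.01481, 2019.

\bibitem{ESO}
Z.~Qu and P.~Richt\'arik.
\newblock Coordinate descent with arbitrary sampling II: expected separable overapproximation.
\newblock {\em Optimization Methods and Software}, 31(5):858--884, 2016. arXiv:1412.8063.

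\bibitem{PCDM}
P.~Richt\'arik and M.~Tak\'a\v{c}.
\newblock Parallel coordinate descent methods for big data optimization.
\newblock {\em Mathematical Programming}, 156(1--2):433--484, 2016.

\bibitem{ZZ}
P.~Zhao and T.~Zhang.
\newblock Accelerating minibatch stochastic gradient descent using stratified sampling.
\newblock arXiv:1405.3080, 2014.

\end{thebibliography}

\end{document}
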